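\documentclass[11pt,a4paper]{amsart}
\usepackage[margin=.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lin}{\Lambda_{\mathrm{in}}}
\newcommand{\Llow}{\Lambda_{\mathrm{low}}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\title{Energy Cascades from Random Initial Data for the Cubic Nonlinear Schr\"odinger Equation on Tori and Waveguides}
\author{Claude}
\date{Autonomous unpublished manuscript}

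\begin{document}

\begin{abstract}
We study the cubic defocusing nonlinear Schr\"odinger (NLS) equation on rectangular two-dimensional tori with random-phase or Gaussian initial data. On every rational torus and for every $s>1$, we construct finite frequency sets such that data with a flat spectrum on the set evolve from arbitrarily small to arbitrarily large $H^s$ norm with probability arbitrarily close to one. In the random-phase case this happens for every choice of the phases. The frequency set is sparse and depends on the prescribed growth. The proof derives the dyadic shell model of turbulence from the resonant dynamics on this set through a law of large numbers. We deduce that a torus is rational if and only if some randomized $H^s$ datum has almost surely unbounded growth in the weakly nonlinear limit. On the waveguide $\R\times\T^2$ with square cross-section, we show that randomizing the transverse Fourier coefficients of a Baire-generic $H^s$ function almost surely produces a solution of the full equation with unbounded $H^s$ norm.
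\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

The cubic nonlinear Schr\"odinger (NLS) equation governs weakly nonlinear wave envelopes in optics, hydrodynamics and Bose--Einstein condensation, and it is a standard test case for weak turbulence theory \cite{Naz}. That theory is statistical. It starts from a field whose Fourier phases are random and predicts that the kinetic energy of a typical realization flows toward high frequencies. On a two-dimensional torus, this flow is measured by the growth of the Sobolev norms $H^s$ with $s>1$ \cite{Bou}.

Numerical studies follow the statistical point of view. Hrabski, Pan, Staffilani and Wilson \cite{HPSW} evolve data of the form
\begin{equation}\label{eq:ensemble}
\psi_0(x,y)=c\sum_{k=(m,\ell)\in K_0}g_k\,e^{i(mx+\ell y)},
\end{equation}
where $K_0\subset\Z^2$ is finite and $g_k=e^{i\phi_k}$ with independent uniform phases. They observe a stronger cascade when the squared aspect ratio $\omega^2$ of the torus is rational than when it is irrational. Oguadimma, Obieke and Yu \cite{OOY} train a geometry-conditioned neural operator on such an ensemble, recover the same difference, and propose the waveguide $\R\times\T^2$ as a further setting. Behind these experiments lies a basic question: can an ensemble of the form \eqref{eq:ensemble} be proved to cascade?

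The known small-data cascades start from carefully prepared data. Colliander, Keel, Staffilani, Takaoka and Tao \cite{CKSTT} found solutions on the square torus that are initially arbitrarily small in $H^s$ and later arbitrarily large. All modes of one generation are given the same complex amplitude, and the orbit follows a chain of heteroclinic connections. Guardia and Kaloshin \cite{GK} made this mechanism quantitative, and Giuliani and Guardia \cite{GG} carried it to irrational tori. Unbounded orbits were obtained by Hani \cite{Hani} for the resonant system and by Hani, Pausader, Tzvetkov and Visciglia \cite{HPTV} on the waveguide. Recently Chen \cite{Chen1} constructed unbounded orbits on the square torus itself, by tuning the actions of a one-dimensional background, and announced examples with the optimal growth exponent \cite{Chen2}. By continuity, a finite cascade persists in a small neighborhood of its datum, but this does not make it likely once the phases are drawn at random. For random data, Deng and Hani \cite{DH} derived the wave kinetic equation in dimension at least three, in a regime where the data become large when rescaled to a fixed torus.

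In this paper, we prove that the cascade can be the typical behavior of an ensemble \eqref{eq:ensemble}. Let $\omega^2\in\Q$, $s>1$ and $0<\delta<1$. Theorem~\ref{thm:main} provides a finite set $K_0$, an amplitude $c$ and a time $T$ such that
\[
\mathbb P\Bigl(\|\psi_0\|_{H^s}\le\delta\ \text{ and }\ \|\psi(T)\|_{H^s}\ge\delta^{-1}\Bigr)\ge1-\delta,
\]
and all but a fraction $\delta$ of the kinetic energy moves to high frequencies. We assume only that the moduli $|g_k|$ are independent, normalized and uniformly sub-Gaussian. Thus the result covers stationary Gaussian fields, and when $|g_k|=1$ it holds for \emph{every} choice of phases. To our knowledge, no earlier result gives such growth with high probability. The set $K_0$ is sparse and specially constructed; it is not the box used in the simulations.

We draw two almost sure consequences. Theorem~\ref{thm:dichotomy} shows that on each rational torus a single random field in $H^s$ has almost surely unbounded growth in the weakly nonlinear limit, whereas on an irrational torus no datum does. Theorem~\ref{thm:waveguide} concerns the full equation on $\R\times\T^2$ with $\omega=1$. For each $s>1$ and Baire-generic $f\in H^s$, multiplying the transverse Fourier coefficients of $f$ by $g_k$ almost surely yields a solution that is unbounded in $H^s$. We also obtain random-data versions of the growth results of \cite{GG} on irrational tori (Theorem~\ref{thm:irrational}), where we get small data under an arithmetic condition on $\omega$.

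The mechanism is the following. Two clusters of modes in perpendicular directions interact through a reservoir of low frequencies, and each pair of modes feeds its own, initially empty, output mode. An empty mode takes on the phase of its forcing, so no phase relation is needed at time zero. Each mode has many partners, so its rate of depletion is an average and is nearly deterministic. Along a binary tree of clusters, the shell amplitudes then obey the dyadic model of Desnyansky and Novikov \cite{DN,CDF}, in which energy moves only forward. Two geometric ingredients come from earlier work. Placing generations of rectangles by means of rational points on circles is the method of \cite{CKSTT}. A binary tree of orthogonal pairs with a fourth wave near the origin is used in \cite{Chen1}, and several copies of each frequency are used in \cite{Chen2}. What we add is the complete pairing of large clusters and the resulting mean-field limit.

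Section~\ref{sec:prelim} fixes notation and collects preliminary facts. Section~\ref{sec:shell} constructs the frequency set and derives the shell model. Sections~\ref{sec:tori} and~\ref{sec:waveguide} treat tori and the waveguide, respectively.

\section{Preliminaries}\label{sec:prelim}

In this section, we describe the random data and the resonant system, prove two elementary lemmas, and state the results quoted from the literature.

\subsection{Fourier Series and Function Spaces}
Let $\T^2=(\R/2\pi\Z)^2$ with normalized measure, and put $e_k=e^{i(mx+\ell y)}$ for $k=(m,\ell)$. The geometry enters through $\Delta_\omega=\partial_x^2+\omega^2\partial_y^2$, $\omega>0$, and the torus is \emph{rational} if $\omega^2\in\Q$. We write
\[
k\cdot_\omega k'=mm'+\omega^2\ell\ell',\qquad \lambda_k=|k|_\omega^2=k\cdot_\omega k .
\]
Right angles, rectangles and circles always refer to this inner product. The Euclidean length is $|k|$, and $\langle k\rangle^2=1+|k|^2$. We identify $H^s(\T^2)$ with the sequence space $h^s$ normed by $\|a\|_{h^s}^2=\sum_k\langle k\rangle^{2s}|a_k|^2$. For $s>1$, the algebra property gives
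\begin{equation}\label{eq:algebra}
\Bigl\|\sum_{k_1-k_2+k_3=k}|a_{k_1}||a'_{k_2}||a''_{k_3}|\Bigr\|_{h^s}\le C_s\|a\|_{h^s}\|a'\|_{h^s}\|a''\|_{h^s}.
\end{equation}

\subsection{Random Initial Data}
Fix $B\ge2$ for the whole paper. All our constructions may depend on $B$.

\begin{definition}
A family $(g_k)_{k\in\Z^2}$ of complex random variables is \emph{admissible} if the moduli $|g_k|$ are independent and
\[
\E|g_k|^2=1,\qquad \E\exp(|g_k|^2/B)\le2\qquad\text{for all }k.
\]
For $f=\sum_kf_ke_k$ we set $f^g=\sum_kg_kf_ke_k$, so that $\E\|f^g\|_{H^s}^2=\|f\|_{H^s}^2$.
\end{definition}

\begin{remark}\label{rem:phases}
Nothing is assumed about the arguments of the $g_k$. Independent standard complex Gaussians are admissible, and so is every \emph{deterministic} sequence $g_k=e^{i\phi_k}$. Hence a statement that holds with positive probability for every admissible family holds for every choice of phases. Also, $(g_{\pi(k)})_k$ is admissible whenever $(g_k)_k$ is and $\pi:\Z^2\to\Z^2$ is injective.
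\end{remark}

\subsection{The Model}
We consider
\begin{equation}\label{eq:nls}
i\partial_t\psi+\Delta_\omega\psi=|\psi|^2\psi,\qquad \psi(0)=\psi_0\in H^s(\T^2),\quad s>1.
\end{equation}
This problem is globally well posed \cite{BGT}, and we denote its flow by $S_\omega(t)$. For $k=k_1-k_2+k_3$ put
\[
\Omega=\lambda_{k_1}-\lambda_{k_2}+\lambda_{k_3}-\lambda_k=-2(k_1-k_2)\cdot_\omega(k_3-k_2).
\]
The \emph{resonant system} is
\begin{equation}\label{eq:res}
i\partial_ta_k=\mathcal R(a)_k:=\sum_{\substack{k_1-k_2+k_3=k\\ \Omega=0}}a_{k_1}\overline{a_{k_2}}a_{k_3}.
\end{equation}
By \eqref{eq:algebra} it is locally well posed in $h^s$. It conserves $M=\sum_k|a_k|^2$. Separating the terms with $k_2\in\{k_1,k_3\}$ gives
\begin{equation}\label{eq:rect}
\mathcal R(a)_k=(2M-|a_k|^2)a_k+2\sum a_{k'}a_{k''}\overline{a_{k^*}},
\end{equation}
where the sum is over nondegenerate rectangles with a vertex at $k$, the vertices $k',k''$ are adjacent to $k$, and $k^*$ is opposite to $k$.

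A \emph{right triangle} always has three distinct vertices. A set $\Lambda\subset\Z^2$ is \emph{closed} if every right triangle in $\Lambda$ is part of a rectangle in $\Lambda$. If $\Lambda$ is finite and closed, data supported in $\Lambda$ generate global solutions of \eqref{eq:res} supported in $\Lambda$.

\subsection{Useful Estimates}
The first lemma is a version of the Krylov--Bogolyubov averaging principle; compare \cite{HKM}.

\begin{lemma}[Averaging]\label{lem:avg}
Let $s>1$, and let $a\in C([0,t_*];h^s)$ solve \eqref{eq:res}. Let $\eps\to0$ along a sequence, let $\omega_\eps^2=\omega^2+o(\eps^2)$, and put $\psi^\eps(t)=S_{\omega_\eps}(t)\bigl(\eps\sum_ka_k(0)e_k\bigr)$. Then
\[
\sup_{0\le t\le t_*}\Bigl\|\,\eps^{-1}|\widehat{\psi^\eps_k}(\eps^{-2}t)|-|a_k(t)|\,\Bigr\|_{h^s}\longrightarrow0,
\]
uniformly when $a$ ranges over a compact set of solutions in $C([0,t_*];h^s)$.
\end{lemma}

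\begin{proof}
Let $\lambda_k^\eps$ and $\Omega^\eps$ correspond to $\omega_\eps$, and write $\widehat{\psi^\eps_k}(\eps^{-2}t)=\eps e^{-i\lambda_k^\eps t/\eps^2}b_k(t)$. Then
\[
i\partial_tb_k=\mathcal N_\eps(t,b)_k:=\sum_{k_1-k_2+k_3=k}e^{-i\Omega^\eps t/\eps^2}b_{k_1}\overline{b_{k_2}}b_{k_3},\qquad b(0)=a(0).
\]
By \eqref{eq:algebra}, $\mathcal N_\eps$ and $\mathcal R$ are Lipschitz on bounded subsets of $h^s$, uniformly in $t$ and $\eps$. For any curve $v\in C([0,t_*];h^s)$ set
\[
r_\eps(v)=\sup_{t\le t_*}\Bigl\|\int_0^t\bigl(\mathcal N_\eps(t',v(t'))-\mathcal R(v(t'))\bigr)\,dt'\Bigr\|_{h^s}.
\]
If $v$ is $C^1$ and has finitely many modes, then $r_\eps(v)\to0$. Indeed, the exponentials with $\Omega=0$ tend to $1$ uniformly, and the other terms are $O(\eps^2)$ after an integration by parts. Such curves are dense, and the functions $r_\eps$ are uniformly Lipschitz on bounded sets. Hence $r_\eps\to0$ uniformly on compact sets. As long as $\|b-a\|_{h^s}\le1$, Gr\"onwall's inequality gives $\|b(t)-a(t)\|_{h^s}\le e^{Ct_*}r_\eps(a)$, and a continuity argument finishes the proof.
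\end{proof}

The second lemma concerns the truncated dyadic model
\begin{equation}\label{eq:dyadic}
X_j'=X_{j-1}^2-X_jX_{j+1}\quad(0\le j\le J),\qquad X_{-1}=X_{J+1}=0,\qquad X(0)=(1,0,\dots,0).
\end{equation}

\begin{lemma}[Complete transfer]\label{lem:dyadic}
Let $J\ge1$. For $\tau\ge0$ we have $\sum_jX_j(\tau)^2=1$ and $X_j(\tau)\ge0$. Moreover, $X_J(\tau)\to1$ as $\tau\to\infty$.
\end{lemma}

\begin{proof}
The derivative of $\sum_jX_j^2$ telescopes to zero, and $X_j'\ge-X_jX_{j+1}$ gives $X_j\ge0$. All second derivatives are bounded, so $X_j'\to0$ whenever $X_j$ has a limit. Since $X_J$ is nondecreasing, $X_{J-1}^2=X_J'\to0$. If $X_j\to0$ for some $1\le j<J$, then $X_{j-1}^2=X_j'+X_jX_{j+1}\to0$. Thus $X_j\to0$ for every $j<J$.
\end{proof}

\subsection{Known Theoretical Results}
We recall the deterministic prototype of Theorem~\ref{thm:main}. It is not used in the proofs.

\begin{theorem}[\cite{CKSTT}]
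Let $\omega=1$, $s>1$ and $\delta>0$. There are a smooth solution of \eqref{eq:nls} and a time $T>0$ with $\|\psi(0)\|_{H^s}\le\delta$ and $\|\psi(T)\|_{H^s}\ge\delta^{-1}$.
\end{theorem}

On the waveguide we consider
\begin{equation}\label{eq:wg}
i\partial_t\Psi+(\partial_z^2+\partial_x^2+\partial_y^2)\Psi=|\Psi|^2\Psi,\qquad (z,x,y)\in\R\times\T^2 .
\end{equation}
For $f=\sum_kf_k(z)e_k$ we use the norm $\|f\|_{H^s}^2=\sum_k\|(\langle k\rangle^2-\partial_z^2)^{s/2}f_k\|_{L^2(\R)}^2$, and we define $f^g$ as before. We need the following standard fact. The $H^1$ theory is contained in \cite{IP}, applied to functions independent of one periodic variable; for persistence of regularity see also \cite[Section 4]{DDMYY}.

\begin{theorem}\label{thm:gwp}
Equation \eqref{eq:wg} is globally well posed in $H^1(\R\times\T^2)$, with a continuous flow $S(t)$. If the datum lies in $H^s$, $s\ge1$, then the solution lies in $C(\R;H^s)$.
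\end{theorem}

\section{Derivation of the Shell Model}\label{sec:shell}

In this section $\omega^2\in\Q$. We construct a closed set of frequencies and show that the resonant dynamics of random data on it follow \eqref{eq:dyadic}.

\subsection{The Frequency Set}
Fix integers $J,n\ge1$. Consider the binary tree whose vertices $v$ are the words of length at most $J$ in the letters $+,-$. The \emph{level} $j(v)$ is $J$ minus the length of $v$. There are $2^{J-j}$ vertices of level $j$, and those of level $0$ are the leaves. Choose $Z_\emptyset\in\R^2$ with $|Z_\emptyset|_\omega=2^{J/2}$ and put $Z_{v\pm}=\frac12(Z_v\pm Z_v^\perp)$, where $\perp$ is rotation by a right angle. Then
\begin{equation}\label{eq:tree}
Z_{v+}+Z_{v-}=Z_v,\qquad |Z_{v+}-Z_{v-}|_\omega=|Z_v|_\omega=2^{j(v)/2}.
\end{equation}

Each vertex carries a set of \emph{labels} $I_v$. For the leaves, these are disjoint sets with $n$ elements each. For the other vertices,
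\[
I_v=I_{v+}\times I_{v-}.
\]
A label $\alpha\in I_v$ has level $j(\alpha)=j(v)$. It is a tuple whose \emph{entries} are $2^{j(v)}$ leaf labels, one for each leaf below $v$. Let $I$ be the set of all labels and $I^*$ the set of those of positive level. We write $\gamma=(\gamma_+,\gamma_-)$ for $\gamma\in I^*$.

\begin{lemma}[Placement]\label{lem:place}
Let $\rho>0$ and let $D\subset\R^2\setminus\{0\}$ be finite. There are pairwise distinct points $P_\alpha$ $(\alpha\in I)$ and $Q_\gamma$ $(\gamma\in I^*)$ in $\Q^2\setminus\{0\}$ with the following properties.
\begin{enumerate}[\rm(a)]
\item $|P_\alpha-Z_v|_\omega<\rho$ for $\alpha\in I_v$, and $|Q_\gamma|_\omega<\rho$.
\item $[P_{\gamma_+},P_{\gamma_-}]$ and $[P_\gamma,Q_\gamma]$ are the diagonals of a rectangle $\Pi_\gamma$.
\item Every right triangle with vertices among these points and the origin consists of three vertices of some $\Pi_\gamma$.
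\item None of the points is orthogonal to an element of $D$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\rho_j=4^{j-J}\rho$. We treat the labels one at a time, in order of increasing level, and at level $j$ we achieve (a) with $\rho_j$ in place of $\rho$. Let $\Sigma$ consist of the origin and the points already chosen. We maintain (c) for $\Sigma$ and the rectangles already built.

\step{Leaves.}
A point forms a right triangle with two distinct points $h,h'\in\Sigma$ only if it lies on the circle with diameter $[h,h']$, or on one of the two lines perpendicular to $[h,h']$ at its endpoints. Call these three curves \emph{forbidden} by $\{h,h'\}$. Condition (d) excludes finitely many further lines. The union of $\Sigma$ and all these curves is closed and nowhere dense. So for a leaf label $\alpha\in I_v$ we can choose a rational point $P_\alpha$ outside this union and within distance $\rho_0$ of $Z_v$.

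\step{Candidates at higher levels.}
Let $\gamma\in I_v$ have level $j\ge1$, and put $k=P_{\gamma_+}$ and $k'=P_{\gamma_-}$. Let $\Gamma$ be the circle with diameter $[k,k']$, center $o$ and radius $r$. By \eqref{eq:tree}, both $|o|_\omega$ and $r$ differ from $\frac12|Z_v|_\omega$ by less than $\rho_{j-1}$. Hence $\Gamma$ contains a nonempty open arc of points $Q$ with $|Q|_\omega<2\rho_{j-1}$. For such $Q$ the antipode $P=k+k'-Q$ satisfies $|P-Z_v|_\omega<4\rho_{j-1}=\rho_j$. Because $\omega^2\in\Q$, the points
\[
k+\frac{(k'-k)\cdot_\omega d}{|d|_\omega^2}\,d,\qquad d\in\Z^2\setminus\{0\},
\]
are rational, and they are dense in $\Gamma$. Thus there are infinitely many rational candidates $(P,Q)$ for $(P_\gamma,Q_\gamma)$.

\step{Only finitely many candidates fail.}
We first note that $\Gamma\cap\Sigma=\{k,k'\}$. Any other point of $\Gamma\cap\Sigma$ would give a right triangle with hypotenuse $[k,k']$. By (c), $[k,k']$ would then be a diagonal of an earlier rectangle, which is impossible since the chosen points are distinct. We discard $Q\in\{k,k'\}$, so that $P,Q\notin\Sigma$, and the finitely many candidates violating (d).

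Consider a right triangle with exactly one vertex in $\{P,Q\}$ and two vertices $h,h'\in\Sigma$. The new vertex lies on a curve forbidden by $\{h,h'\}$. Such a curve meets $\Gamma$ in at most two points unless it equals $\Gamma$. In that case $\{h,h'\}=\{k,k'\}$ and the triangle lies in $\Pi_\gamma$.

Consider next a right triangle with vertices $P$, $Q$ and $h\in\Sigma$. If the right angle is at $h$, then $h\in\Gamma$, and the triangle lies in $\Pi_\gamma$. If it is at $P$, then $(h-o)\cdot_\omega(P-o)=r^2$, which holds for at most two points $P\in\Gamma$. The same is true at $Q$. Hence all but finitely many candidates preserve (c).
\end{proof}

\subsection{The Mean-Field Limit}
Call $\Lambda\subset\Z^2\setminus\{0\}$ \emph{$D$-separated} if no point of $\Lambda$ is orthogonal to an element of $D$ and no two points of $\Lambda$ form a right triangle with the origin. This property will serve to superpose infinitely many cascades.

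\begin{theorem}[Shell model]\label{thm:shell}
Let $\omega^2\in\Q$, $J\ge1$, $\tau_*>0$ and $0<\eta<\frac12$, and let $D\subset\R^2\setminus\{0\}$ be finite. There are integers $n,N\ge1$, a number $R$, and a finite, closed, $D$-separated set $\Lambda=\Llow\sqcup\Lambda_0\sqcup\dots\sqcup\Lambda_J$ with
\begin{equation}\label{eq:shells}
\#\Lambda_0=2^Jn,\qquad \sum_{k\in\Llow}\lambda_k\le N^2,\qquad \bigl||k|_\omega-2^{j/2}N\bigr|\le\eta N\quad(k\in\Lambda_j),
\end{equation}
such that the following holds for every admissible family. Let $a$ solve \eqref{eq:res} with
\begin{equation}\label{eq:data}
a_k(0)=g_k\ \text{ for }k\in\Lin:=\Llow\cup\Lambda_0,\qquad a_k(0)=0\ \text{ otherwise},
\end{equation}
and define the shell energies
\[
E_j(\tau)=\frac1{2^JnN^2}\sum_{k\in\Lambda_j}\lambda_k\Bigl|a_k\Bigl(\frac{\tau}{2\sqrt n}\Bigr)\Bigr|^2,\qquad j\in\{\mathrm{low},0,\dots,J\}.
\]
Then, with probability at least $1-\eta$, we have $\max_{\Lin}|g_k|\le R$ and
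\[
\sup_{0\le\tau\le\tau_*}\Bigl(E_{\mathrm{low}}(\tau)+\sum_{j=0}^J\bigl|E_j(\tau)-X_j(\tau)^2\bigr|\Bigr)\le\eta .
\]
\end{theorem}

\begin{proof}
We will choose $n$ large and then $\rho$ small. Take the points of Lemma~\ref{lem:place}, let $N$ be a common denominator of their coordinates, and set
\[
\Lambda_j=\{NP_\alpha:j(\alpha)=j\},\qquad \Llow=\{NQ_\gamma:\gamma\in I^*\}.
\]
By (c) and (d), $\Lambda$ is closed and $D$-separated, and its only rectangles are the $N\Pi_\gamma$. Constants $C$ below depend only on $J$, $B$ and $\tau_*$.

\step{Reduced equations.}
With $\tau=2\sqrt n\,t$, write
\[
a_{NP_\alpha}(t)=\sqrt n\,e^{-2iMt}u_\alpha(\tau),\qquad a_{NQ_\gamma}(t)=e^{-2iMt}w_\gamma(\tau).
\]
If $\alpha\in I_v$ and $v$ is not the root, $\sum_\beta$ denotes the sum over the labels $\beta$ of the sibling of $v$, and $\alpha\beta\in I^*$ is the label with components $\alpha$ and $\beta$. The point $P_\alpha$ belongs to the rectangles $\Pi_\alpha$ and $\Pi_{\alpha\beta}$, while $Q_\gamma$ belongs only to $\Pi_\gamma$. So \eqref{eq:rect} gives
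\begin{align}
u_\alpha'&=F(w;u)_\alpha+\frac{i\sqrt n}{2}|u_\alpha|^2u_\alpha,\label{eq:u}\\
w_\gamma'&=-in\,u_{\gamma_+}u_{\gamma_-}\overline{u_\gamma}+\frac{i}{2\sqrt n}|w_\gamma|^2w_\gamma,\label{eq:w}
\end{align}
where
\[
F(w;u)_\alpha=-i\,\overline{w_\alpha}\,u_{\alpha_+}u_{\alpha_-}-i\sum_\beta w_{\alpha\beta}\,u_{\alpha\beta}\,\overline{u_\beta}.
\]
The first term is absent at level $0$ and the sum is absent at level $J$. The map $F$ is real-linear in $w$ and quadratic in $u$. By the Cauchy--Schwarz inequality in $\beta$,
\begin{equation}\label{eq:F}
\|F(w;u)-F(w;\tilde u)\|_2\le3\|w\|_\infty\bigl(\|u\|_2+\|\tilde u\|_2\bigr)\|u-\tilde u\|_2,
\end{equation}
where $\|\cdot\|_p$ is the $\ell^p$ norm over labels.

Rename the random coefficients as $g_\iota:=g_{NP_\iota}$ for leaf labels $\iota$ and $g_\gamma:=g_{NQ_\gamma}$ for $\gamma\in I^*$. There is one for each label, and their moduli are independent. The initial conditions are
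\[
u_\iota(0)=n^{-1/2}g_\iota,\qquad u_\gamma(0)=0,\qquad w_\gamma(0)=g_\gamma .
\]
Note that $\rho$ and $N$ no longer appear in the problem.

\step{Approximate solution.}
Define recursively
\[
\xi_\iota=n^{-1/2}g_\iota,\qquad \xi_\gamma=-i\,\overline{g_\gamma}\,\xi_{\gamma_+}\xi_{\gamma_-},
\]
and put $U_\alpha(\tau)=X_{j(\alpha)}(\tau)\,\xi_\alpha$. Then $U(0)=u(0)$. Since $g_{\alpha\beta}\,\xi_{\alpha\beta}\,\overline{\xi_\beta}=-i|g_{\alpha\beta}|^2|\xi_\beta|^2\xi_\alpha$, we find for $\alpha$ of level $j$ that
\[
F(g;U)_\alpha=\bigl(X_{j-1}^2-W_\alpha X_jX_{j+1}\bigr)\xi_\alpha,\qquad W_\alpha:=\sum_\beta|g_{\alpha\beta}|^2|\xi_\beta|^2 .
\]
All phases have cancelled from the coefficient of $\xi_\alpha$. Comparing with \eqref{eq:dyadic} and using $|X_j|\le1$, we obtain
\begin{equation}\label{eq:Theta}
\|U'-F(g;U)\|_2^2\le\Theta:=\sum_{j(\alpha)<J}|\xi_\alpha|^2(W_\alpha-1)^2 .
\end{equation}

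\step{Law of large numbers.}
Let $\mathcal T(\iota)=\{\iota\}$ for leaf labels and $\mathcal T(\gamma)=\{\gamma\}\cup\mathcal T(\gamma_+)\cup\mathcal T(\gamma_-)$ otherwise. By induction,
\[
|\xi_\alpha|^2=\frac1{\#I_v}\prod_{\alpha'\in\mathcal T(\alpha)}|g_{\alpha'}|^2\qquad(\alpha\in I_v).
\]
Hence $m_v:=\sum_{\alpha\in I_v}|\xi_\alpha|^2$ has mean one. Let $\alpha$ have level $j<J$. Then $W_\alpha$ is the average over $\beta$ of
\[
Y_\beta=|g_{\alpha\beta}|^2\prod_{\beta'\in\mathcal T(\beta)}|g_{\beta'}|^2 .
\]
No label of $\mathcal T(\alpha)$ occurs here, so $W_\alpha$ is independent of $|\xi_\alpha|$. Each $Y_\beta$ is a product of at most $2^J$ independent factors, and admissibility gives $\E|g_k|^4\le2B^2$. Thus $\E Y_\beta=1$ and $\E Y_\beta^2\le C$. If $\beta$ and $\tilde\beta$ have no entry in common, then $Y_\beta$ and $Y_{\tilde\beta}$ are independent. The proportion of pairs $(\beta,\tilde\beta)$ with a common entry is at most $2^j/n$. Therefore $\E(W_\alpha-1)^2\le C/n$, and in the same way $\E(m_v-1)^2\le C/n$. Summing over the tree,
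\[
\E\Bigl(\Theta+\sum_v(m_v-1)^2\Bigr)\le\frac Cn .
\]
Set $R^2=B\log(2n\,\#I)$. Since $\#I\le2^{J+1}n^{2^J}$, we have $R\le C\sqrt{\log n}$ for $n\ge2$. Moreover, $\mathbb P(|g_\alpha|>R)\le2e^{-R^2/B}=(n\,\#I)^{-1}$. By Markov's inequality and a union bound, the event
\begin{equation}\label{eq:good}
\Theta+\sum_v(m_v-1)^2\le n^{-1/2},\qquad \max_{\alpha\in I}|g_\alpha|\le R
\end{equation}
has probability at least $1-Cn^{-1/2}$. We work on this event from now on. In particular, $\|U\|_2\le C$.

\step{A priori bounds.}
Put $\Phi_\gamma=2\im\bigl(\overline{w_\gamma}\,u_{\gamma_+}u_{\gamma_-}\overline{u_\gamma}\bigr)$ for $\gamma\in I^*$, and $\Phi_\iota=0$ for leaf labels. From \eqref{eq:u},
\[
(|u_\alpha|^2)'=\Phi_\alpha-\sum_\beta\Phi_{\alpha\beta}.
\]
Fix a leaf label $\iota$ and sum over all labels $\alpha$ that have $\iota$ as an entry. If $\gamma\in I^*$ has the entry $\iota$, then exactly one of $\gamma_\pm$ does, so the right-hand sides cancel. Thus
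\[
\sum_{\alpha\ni\iota}|u_\alpha(\tau)|^2=n^{-1}|g_\iota|^2 .
\]
Every label has an entry, and consequently
\begin{equation}\label{eq:apriori}
\|u(\tau)\|_\infty\le Rn^{-1/2},\qquad \|u(\tau)\|_2^2\le\sum_{j(v)=0}m_v\le C .
\end{equation}
The first term in \eqref{eq:w} is then at most $R^3n^{-1/2}$ in modulus, and the second does not change $|w_\gamma|$. For large $n$ and $\tau\le\tau_*$ we conclude, in this order, that
\begin{equation}\label{eq:frozen}
\|w(\tau)\|_\infty\le2R,\qquad \|w(\tau)-g\|_\infty\le CR^3n^{-1/2}.
\end{equation}

\step{Error estimate.}
Subtracting the equations gives
\[
(u-U)'=\bigl(F(g;u)-F(g;U)\bigr)+F(w-g;u)+\bigl(F(g;U)-U'\bigr)+\frac{i\sqrt n}2|u|^2u .
\]
By \eqref{eq:F}--\eqref{eq:frozen},
\[
\|(u-U)'\|_2\le CR\,\|u-U\|_2+CR^3n^{-1/2}+n^{-1/4}+CR^2n^{-1/2}.
\]
Gr\"onwall's inequality yields, for large $n$,
\[
\sup_{\tau\le\tau_*}\|u(\tau)-U(\tau)\|_2\le Cn^{-1/4}e^{C\sqrt{\log n}}\le n^{-1/5}.
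\]

\step{Choice of parameters.}
There are $2^{J-j}$ vertices of level $j$, and $m_v=1+O(n^{-1/4})$ for each of them. Hence $\sum_{j(\alpha)=j}|u_\alpha|^2=2^{J-j}X_j^2+O(n^{-1/5})$. For $\rho<1$, Lemma~\ref{lem:place}(a) gives $\lambda_k=2^jN^2(1+O(\rho))$ on $\Lambda_j$ and $\lambda_k\le\rho^2N^2$ on $\Llow$. Therefore
\[
|E_j-X_j^2|\le C(n^{-1/5}+\rho),\qquad E_{\mathrm{low}}\le4R^2\rho^2\,\#I,\qquad \sum_{\Llow}\lambda_k\le\rho^2N^2\,\#I .
\]
Taking first $n$ large and then $\rho$ small proves the theorem. Neither choice depends on the admissible family.
\end{proof}

We will use the theorem in the following form.

\begin{corollary}\label{cor:block}
Let $\omega^2\in\Q$, $s>1$, $A\ge1$ and $0<\eta<1$, and let $D\subset\R^2\setminus\{0\}$ be finite. There are a finite, closed, $D$-separated set $\Lambda$, a nonempty subset $\Lin$, and $t_*,R>0$ with the following property. Put $\mu^2=\sum_{\Lin}\langle k\rangle^{2s}$. For every admissible family, with probability at least $1-\eta$, the solution of \eqref{eq:res} with data \eqref{eq:data} satisfies
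\begin{equation}\label{eq:growth}
\max_{\Lin}|g_k|\le R,\qquad \sum_{k\in\Lambda}|k|^{2s}|a_k(t_*)|^2\ge A^2\mu^2,
\end{equation}
and
\begin{equation}\label{eq:flux}
\mathcal E:=\sum_k\lambda_k|a_k(0)|^2\ge1,\qquad \sum_{\lambda_k\ge A\max_{\Lin}\lambda}\lambda_k|a_k(t_*)|^2\ge(1-\eta)\mathcal E .
\end{equation}
\end{corollary}

\begin{proof}
Given $J$, Lemma~\ref{lem:dyadic} provides $\tau_*$ with $X_J(\tau_*)^2\ge1-\eta/4$. Apply Theorem~\ref{thm:shell} with $\eta/4$, and put $t_*=\tau_*/(2\sqrt n)$ and $\mathcal E_0=2^JnN^2\ge2$. On the event of that theorem,
\[
|\mathcal E-\mathcal E_0|\le\tfrac\eta4\,\mathcal E_0,\qquad \sum_{\Lambda_J}\lambda_k|a_k(t_*)|^2\ge\bigl(1-\tfrac\eta2\bigr)\mathcal E_0\ge(1-\eta)\mathcal E .
\]
By \eqref{eq:shells} we have $\lambda_k\le4N^2$ on $\Lin$, $\lambda_k\ge2^{J-2}N^2$ on $\Lambda_J$, and $\sum_{\Lin}\lambda_k\le5\mathcal E_0$. This gives \eqref{eq:flux} once $2^{J-4}\ge A$. It also gives
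\[
\sum_{\Lambda_J}\lambda_k^s|a_k(t_*)|^2\ge\tfrac1{10}\,2^{(J-4)(s-1)}\sum_{\Lin}\lambda_k^s .
\]
On $\Z^2\setminus\{0\}$ the weights $\lambda_k$, $|k|^2$ and $\langle k\rangle^2$ are comparable, with constants depending only on $\omega$. So \eqref{eq:growth} holds if $J$ is large in terms of $A$, $s$ and $\omega$.
\end{proof}

\section{Energy Cascades on Tori}\label{sec:tori}

In this section, we return to the full equation \eqref{eq:nls}.

\subsection{Rational Tori}

\begin{theorem}[Cascade for random data]\label{thm:main}
Let $\omega^2\in\Q$, $s>1$ and $0<\delta<1$. There are a finite set $K_0\subset\Z^2$ and numbers $c,T>0$ with the following property. For every admissible family, with probability at least $1-\delta$, the solution of \eqref{eq:nls} with $\psi_0=c\sum_{k\in K_0}g_ke_k$ satisfies
\begin{equation}\label{eq:main}
\|\psi_0\|_{H^s}\le\delta,\qquad \|\psi(T)\|_{H^s}\ge\delta^{-1},
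\end{equation}
and, with $\lambda_*=\max_{K_0}\lambda_k$,
\begin{equation}\label{eq:mainflux}
\sum_{\lambda_k\ge\lambda_*/\delta}\lambda_k|\widehat\psi_k(T)|^2\ge(1-\delta)\sum_k\lambda_k|\widehat\psi_k(0)|^2 .
\end{equation}
In particular, if $g_k=e^{i\phi_k}$, these inequalities hold for every choice of the phases.
\end{theorem}

\begin{proof}
Let $\kappa^2=\delta^3/2$, and apply Corollary~\ref{cor:block} with $A=2/(\kappa\delta)$, $\eta=\delta/2$ and $D=\emptyset$. For a large integer $L$ put
\[
K_0=L\Lin,\qquad c=\kappa\mu^{-1}L^{-s},\qquad T=t_*/c^2 .
\]
Since $\langle Lk\rangle\le L\langle k\rangle$, we have $\E\|\psi_0\|_{H^s}^2\le\kappa^2$. Hence $\|\psi_0\|_{H^s}\le\delta$ outside an event of probability at most $\delta/2$.

Let $a$ be the resonant solution associated with the admissible family $(g_{Lk})_k$. It satisfies \eqref{eq:growth} and \eqref{eq:flux} outside a second event of probability at most $\delta/2$. By scaling,
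\[
\psi(t,x,y)=L\,\psi^\eps(L^2t,Lx,Ly),\qquad \eps=c/L,
\]
with $\psi^\eps$ as in Lemma~\ref{lem:avg} and $\omega_\eps=\omega$. The resonant solutions whose data are supported in $\Lin$ and bounded by $R$ form a compact set independent of $L$. The lemma therefore gives
\[
|\widehat\psi_{Lk}(T)|=c\bigl(|a_k(t_*)|+o(1)\bigr)\qquad(k\in\Lambda)
\]
as $L\to\infty$, uniformly over such data. It follows that $\|\psi(T)\|_{H^s}\ge\kappa(A-o(1))$. Since $A\ge1/\delta$, the left-hand side of \eqref{eq:mainflux} is at least $c^2L^2\bigl((1-\delta/2)\mathcal E-o(1)\bigr)$. The right-hand side equals $(1-\delta)c^2L^2\mathcal E$, and $\mathcal E\ge1$. Both claims follow for large $L$, and the last assertion follows from Remark~\ref{rem:phases}.
\end{proof}

\subsection{An Almost Sure Dichotomy}
For $\phi\in H^s(\T^2)$ and $t\ge0$, the Sobolev norm in the weakly nonlinear limit is
\[
G_\omega(\phi;t)=\lim_{\eps\downarrow0}\ \eps^{-1}\bigl\|S_\omega(\eps^{-2}t)(\eps\phi)\bigr\|_{H^s}.
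\]
By Lemma~\ref{lem:avg}, the limit exists and equals $\|a(t)\|_{h^s}$ whenever \eqref{eq:res} has a solution $a\in C([0,t];h^s)$ with datum $\widehat\phi$. This is the case for all $t$ in both parts of the next theorem.

\begin{theorem}\label{thm:dichotomy}
Let $s>1$.
\begin{enumerate}[\rm(a)]
\item If $\omega^2\in\Q$, there is $f\in H^s(\T^2)$ such that, for every admissible family,
\[
\limsup_{t\to\infty}G_\omega(f^g;t)=\infty\qquad\text{almost surely}.
\]
\item If $\omega^2\notin\Q$, then $G_\omega(\phi;t)\le2^{(s-1)/2}\|\phi\|_{H^s}$ for all $\phi\in H^s(\T^2)$ and $t\ge0$.
\end{enumerate}
\end{theorem}

Part (b) is a direct consequence of the decoupling of resonances observed by Staffilani and Wilson \cite{SW}, and we include it for comparison. In part (a) we superpose noninteracting blocks, an idea taken from \cite{Hani}.

\begin{proof}
\textbf{Separation of blocks.}
Let $\omega^2\in\Q$. We construct sets $\Lambda^\nu$ and integers $L_\nu$ for $\nu=1,2,\dots$. At step $\nu$, let $\Sigma=\bigcup_{\nu'<\nu}L_{\nu'}\Lambda^{\nu'}$, and let $D$ be the set of nonzero differences of points of $\Sigma$. Corollary~\ref{cor:block} with this $D$, $A=4^\nu$ and $\eta=2^{-\nu}$ gives $\Lambda^\nu$, $\Lin^\nu$, $\mu_\nu$ and a time $t_\nu$.

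Take distinct $h,h'\in\Sigma$ and distinct $k,k'\in\Lambda^\nu$. A right triangle in $\Sigma\cup L\Lambda^\nu$ that meets both sets forces one of the quantities
\[
(h'-h)\cdot_\omega(Lk-h),\quad (h-Lk)\cdot_\omega(h'-Lk),\quad (Lk-h)\cdot_\omega(Lk'-h),\quad (h-Lk)\cdot_\omega(k'-k)
\]
to vanish. As polynomials in $L$, they have leading coefficients $(h'-h)\cdot_\omega k$, $\lambda_k$, $k\cdot_\omega k'$ and $k\cdot_\omega(k-k')$. These are nonzero because $\Lambda^\nu$ is $D$-separated. Choose $L_\nu$ so large that none of the polynomials vanishes and $L_\nu\Lambda^\nu\cap\Sigma=\emptyset$. Then every right triangle in $\bigcup_\nu L_\nu\Lambda^\nu$ lies in a single block.

\step{Almost sure growth.}
Put
\[
f=\sum_\nu c_\nu\sum_{k\in\Lin^\nu}e_{L_\nu k},\qquad c_\nu=2^{-\nu}\mu_\nu^{-1}L_\nu^{-s}.
\]
Then $\|f\|_{H^s}\le1$, and $f^g\in H^s$ almost surely. Let $a^\nu$ be the resonant solution on $\Lambda^\nu$ associated with $(g_{L_\nu k})_k$. Let $M$ be the mass of $f^g$ and $M_\nu$ the mass of its $\nu$th block. By \eqref{eq:rect}, the sequence defined by
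\[
a_{L_\nu k}(t)=e^{-2i(M-M_\nu)t}\,c_\nu\,a^\nu_k(c_\nu^2t)\qquad(k\in\Lambda^\nu),
\]
and zero elsewhere, solves \eqref{eq:res}. Up to a phase, each block solves \eqref{eq:res} on its own, and its initial $h^s$ norm tends to zero with $\nu$. By \eqref{eq:algebra}, on a given bounded time interval all but finitely many blocks at most double in norm. Hence $a\in C([0,\infty);h^s)$. By \eqref{eq:growth} and the Borel--Cantelli lemma, almost surely $\|a(t_\nu/c_\nu^2)\|_{h^s}\ge2^\nu$ for all large $\nu$. This proves (a).

\step{Conservation laws on irrational tori.}
If $\omega^2\notin\Q$, then $\Omega=0$ forces $(m_1-m_2)(m_3-m_2)=0$ and $(\ell_1-\ell_2)(\ell_3-\ell_2)=0$. Thus $\{m_1,m_3\}=\{m_2,m\}$ and $\{\ell_1,\ell_3\}=\{\ell_2,\ell\}$ as multisets. The weight $\varpi_k=(\frac12+m^2)^s+(\frac12+\ell^2)^s$ therefore satisfies $\varpi_{k_1}+\varpi_{k_3}=\varpi_{k_2}+\varpi_k$ on resonances, and
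\[
2^{1-s}\langle k\rangle^{2s}\le\varpi_k\le\langle k\rangle^{2s}.
\]
Symmetrizing a sum that converges absolutely by \eqref{eq:algebra}, we get
\[
\frac d{dt}\sum_k\varpi_k|a_k|^2=\frac12\im\sum_{\substack{k_1-k_2+k_3=k\\ \Omega=0}}(\varpi_k+\varpi_{k_2}-\varpi_{k_1}-\varpi_{k_3})\,a_{k_1}\overline{a_{k_2}}a_{k_3}\overline{a_k}=0 .
\]
Hence the resonant solution is global and $\|a(t)\|_{h^s}^2\le2^{s-1}\|a(0)\|_{h^s}^2$, which proves (b).
\end{proof}

\subsection{Irrational Tori}
In Theorem~\ref{thm:dichotomy}(b) the datum is fixed while the amplitude tends to zero. If the frequencies may depend on the amplitude, quasi-resonances restore the cascade. We use the anisotropic dilation of Giuliani and Guardia \cite{GG}.

\begin{theorem}\label{thm:irrational}
Let $\omega>0$, $s>1$ and $0<\delta<1$. In each of the following cases there are a finite set $K_0$ and $c,T>0$ such that, for every admissible family, the stated conclusion holds for the data \eqref{eq:ensemble} with probability at least $1-\delta$.
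\begin{enumerate}[\rm(a)]
\item For arbitrary $\omega$, $\|\psi(T)\|_{H^s}>\delta^{-1}\|\psi_0\|_{H^s}$.
\item If $\liminf_{q\to\infty}q\dist(q\omega,\Z)=0$, which is true for almost every $\omega$, then {\rm(a)} holds together with $\|\psi_0\|_{L^2}\le\delta$.
\item If $\liminf_{q\to\infty}q^{2s+1}\dist(q\omega,\Z)=0$, then \eqref{eq:main} holds.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Corollary~\ref{cor:block} on the square torus, with $\eta=\delta/3$, $D=\emptyset$ and $A$ to be chosen. For a large integer $q$ let $p$ be the integer nearest to $q\omega$, and put $d=|q\omega-p|$. Set
\[
K_0=\{(pm,q\ell):(m,\ell)\in\Lin\},\qquad T=t_*/c^2 .
\]
Then $\psi(t,x,y)=p\,\psi^\eps(p^2t,px,qy)$, where $\eps=c/p$ and $\psi^\eps$ solves \eqref{eq:nls} with parameter $\omega_\eps=q\omega/p$. Since $\omega_\eps^2=1+O(d/q)$, Lemma~\ref{lem:avg} applies along any sequence $q\to\infty$ for which
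\begin{equation}\label{eq:regime}
c=o(q),\qquad qd=o(c^2).
\end{equation}
For $k=(m,\ell)\ne0$ and large $q$, the weight $\langle(pm,q\ell)\rangle$ is comparable to $q|k|$ and to $q\langle k\rangle$. We argue as in Theorem~\ref{thm:main}. There is $C\ge1$, depending only on $\omega$ and $s$, such that for large $q$ in the sequence, with probability at least $1-2\delta/3$,
\[
\|\psi_0\|_{H^s}\le C\delta^{-1/2}cq^s\mu,\qquad \|\psi(T)\|_{H^s}\ge C^{-1}A\,cq^s\mu .
\]
Take $A=C^2\delta^{-5/2}$, so that the ratio of these bounds is $\delta^{-2}$.

For (a), Dirichlet's theorem gives $qd\le1$ for infinitely many $q$, and $c=q^{1/2}$ satisfies \eqref{eq:regime}. For (b), fix $c$ by $c^2\,\#\Lin=\delta^3/3$. Then \eqref{eq:regime} holds along a sequence, and $\mathbb P(\|\psi_0\|_{L^2}>\delta)\le\delta/3$. For (c), take $c=\delta^{3/2}/(Cq^s\mu)$, for which \eqref{eq:regime} reads $q^{2s+1}d\to0$.
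\end{proof}

\section{Unbounded Growth on the Waveguide}\label{sec:waveguide}

In this section $\omega=1$. Small solutions of \eqref{eq:wg} follow the resonant system in logarithmic time, as was discovered in \cite{HPTV}. We need only a finite-time form of this principle. We prove it directly, by the pseudo-conformal change of variables familiar from long-range scattering \cite{HN}.

Fix $\chi\in C_c^\infty(\R;[0,1])$ with $\chi=1$ on $[0,1]$, and put
\[
\varphi_\eps(z)=\eps^{1/2}e^{i\eps z^2/4}\chi(\eps z),\qquad 0<\eps\le1 .
\]
Differentiation in $z$ replaces $\chi(\zeta)$ by $\frac i2\zeta\chi(\zeta)+\eps\chi'(\zeta)$. Hence $\|\varphi_\eps\|_{H^s(\R)}\le C_s$ uniformly in $\eps$.

\begin{lemma}\label{lem:wg}
Let $\Lambda$ be finite and closed, and let $R,t_*>0$. Let $a$ solve \eqref{eq:res} with data supported in $\Lambda$ and bounded by $R$. Let $\Psi=\sum_k\Psi_ke_k$ solve \eqref{eq:wg} with $\Psi(0)=\eps\varphi_\eps\sum_ka_k(0)e_k$, and put $T_\eps=\eps^{-1}(e^{t_*/\eps^2}-1)$. Then, for $\eps\le\eps_0$,
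\[
\|\Psi_k(T_\eps)\|_{L^2(\R)}\ge\eps\bigl(|a_k(t_*)|-C\eps\bigr)\qquad(k\in\Lambda),
\]
where $\eps_0>0$ and $C$ depend only on $\Lambda$, $R$ and $t_*$.
\end{lemma}

\begin{proof}
\textbf{Change of variables.}
Put $\theta=\eps^{-1}+t$ and $\zeta=z/\theta$, and write
\[
\Psi_k(t,z)=\eps\,\theta^{-1/2}e^{iz^2/(4\theta)}e^{-i\lambda_kt}\,b_k(t,\zeta).
\]
Then $\|\Psi_k\|_{L^2}=\eps\|b_k\|_{L^2}$, the initial condition is $b(0,\zeta)=\chi(\zeta)a(0)$, and \eqref{eq:wg} becomes
\begin{equation}\label{eq:lens}
i\partial_tb+\theta^{-2}\partial_\zeta^2b=\eps^2\theta^{-1}\mathcal N(t,b),\qquad \mathcal N(t,b)_k=\sum_{k_1-k_2+k_3=k}e^{-i\Omega t}b_{k_1}\overline{b_{k_2}}b_{k_3}.
\end{equation}
We solve this in $\mathcal Y=\ell^1(\Z^2;H^1(\R))$. The linear flow is isometric on $\mathcal Y$, and $\mathcal N$ is Lipschitz on bounded sets, uniformly in $t$. A solution in $C_t\mathcal Y$ yields a solution of \eqref{eq:wg} in $C_tL^2\cap L^\infty_{t,z,x,y}$. Such solutions are unique by an $L^2$ Gr\"onwall estimate, so it is the one given by Theorem~\ref{thm:gwp}.

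\step{Approximate solution.}
Let $\sigma=\eps^2\log(\eps\theta)$, which runs over $[0,t_*]$ as $t$ runs over $[0,T_\eps]$. The function $V(t,\zeta)=\chi(\zeta)\,a(\chi(\zeta)^2\sigma)$ satisfies $i\partial_tV=\eps^2\theta^{-1}\mathcal R(V)$. It has finitely many components, fixed compact support in $\zeta$, and $\zeta$-derivatives bounded uniformly in $\eps$. Define
\[
\tilde b_k=V_k+\frac{\eps^2}{\theta}\sum_{\substack{k_1-k_2+k_3=k\\ \Omega\ne0}}\frac{e^{-i\Omega t}}{\Omega}\,V_{k_1}\overline{V_{k_2}}V_{k_3}.
\]
When $i\partial_t$ falls on the exponentials, it produces the nonresonant part of $\eps^2\theta^{-1}\mathcal N(t,V)$. Thus, in $\mathcal Y$,
\[
i\partial_t\tilde b=\eps^2\theta^{-1}\mathcal N(t,V)+O(\theta^{-2}),\qquad \tilde b-V=O(\eps^2\theta^{-1}),\qquad \partial_\zeta^2\tilde b=O(1).
\]
So $\tilde b$ solves \eqref{eq:lens} with an error $O(\theta^{-2})$.

\step{Error estimate.}
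We have $\int_0^{T_\eps}\theta^{-2}\,dt\le\eps$ and $\int_0^{T_\eps}\eps^2\theta^{-1}\,dt=t_*$. By Gr\"onwall's inequality and a continuity argument, for small $\eps$ the solution $b$ exists on $[0,T_\eps]$ and $\|b-V\|_{\mathcal Y}\le C\eps$. Finally, $V_k(T_\eps,\zeta)=a_k(t_*)$ for $\zeta\in[0,1]$.
\end{proof}

\begin{theorem}[Almost sure unbounded growth]\label{thm:waveguide}
Let $s>1$. There is a dense $G_\delta$ set $\mathcal G\subset H^s(\R\times\T^2)$ such that, for every $f\in\mathcal G$ and every admissible family, the solution of \eqref{eq:wg} with datum $f^g=\sum_kg_kf_k(z)e_k$ satisfies
\[
\limsup_{t\to\infty}\|\Psi(t)\|_{H^s}=\infty\qquad\text{almost surely}.
\]
In particular, the datum $\sum_ke^{i\phi_k}f_k(z)e_k$ has an unbounded orbit for every sequence of phases.
\end{theorem}

\begin{proof}
For $\nu\ge1$ let $\mathcal O_\nu$ be the interior of the set of $f\in H^s$ such that
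\[
\mathbb P\Bigl(\sup_{t\ge0}\|S(t)f^g\|_{H^s}>\nu\Bigr)\ge1-\frac1\nu\qquad\text{for every admissible family}.
\]
If $f\in\mathcal G:=\bigcap_\nu\mathcal O_\nu$, the supremum is almost surely infinite. By Theorem~\ref{thm:gwp}, so is the upper limit. By Baire's theorem it remains to show that each $\mathcal O_\nu$ is dense. Fix $f^0=\sum_{k\in K}f^0_ke_k$ with $K$ finite and $f_k^0\in C_c^\infty(\R)$; such functions are dense. Fix also $0<\kappa<1$. We will find a point of $\mathcal O_\nu$ within distance $C_s\kappa$ of $f^0$.

\step{A small perturbation that cascades.}
Apply Corollary~\ref{cor:block} with $A=4\nu/\kappa$, $\eta=1/(3\nu)$ and $D=\emptyset$. For a large integer $L$ put
\[
\eps=\kappa\mu^{-1}L^{-s-1/2},\qquad h=\eps L\,\varphi_\eps(Lz)\sum_{k\in\Lin}e_{Lk},\qquad T=T_\eps/L^2 .
\]
Then $\|h\|_{H^s}\le\eps L^{s+1/2}\mu\|\varphi_\eps\|_{H^s}\le C_s\kappa$.

Let $\mathcal K$ be the set of complex vectors $g$ indexed by $K\cup L\Lin$ such that $|g_k|^2\le3\nu\,\#K$ for $k\in K$ and such that $(g_{Lk})_{k\in\Lin}$ satisfies \eqref{eq:growth}. This set is compact. By Corollary~\ref{cor:block} and Markov's inequality, it has probability at least $1-2/(3\nu)$ under every admissible family. Consider the seminorm
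\[
\|\Psi\|_*^2=\sum_{k\in L\Lambda}|k|^{2s}\|\Psi_k\|_{L^2(\R)}^2\le\|\Psi\|_{H^s}^2,
\]
which is continuous on $L^2$ and invariant under translations in $z$. Equation \eqref{eq:wg} is invariant under $\Psi\mapsto L\Psi(L^2t,Lz,Lx,Ly)$. Hence Lemma~\ref{lem:wg} and \eqref{eq:growth} give, for $L$ large,
\[
\|S(T)h^g\|_*\ge\eps L^{s+1/2}\bigl(A\mu-O(\eps)\bigr)\ge2\nu\qquad(g\in\mathcal K).
\]
Fix such an $L$.

\step{Separation in space.}
Let $f^1=f^0+h(\cdot-z_0)$. The space $H^2(\R\times\T^2)$ is an algebra and $H^2$ solutions are global, so the flow is continuous on $H^2$. As $g$ ranges over $\mathcal K$ and $t$ over $[0,T]$, the functions $\Psi^0=S(t)(f^0)^g$ and $\Psi^1=S(t)h^g$ therefore stay in a compact subset of $H^2$. They can be approximated in $H^2$, uniformly, by functions supported in a bounded range of $z$.

It follows that $\Psi^0+\Psi^1(\cdot-z_0)$ solves \eqref{eq:wg} up to an error that tends to zero in $C([0,T];H^2)$ as $z_0\to\infty$, uniformly on $\mathcal K$. By Gr\"onwall's inequality, this sum differs from $S(t)(f^1)^g$ by $o(1)$ in the same space. Its two terms are asymptotically orthogonal for $\|\cdot\|_*$, so
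\[
\|S(T)(f^1)^g\|_*^2=\|\Psi^0(T)\|_*^2+\|\Psi^1(T)\|_*^2+o(1).
\]
Fix $z_0$ so large that $\|S(T)(f^1)^g\|_*>\nu$ for all $g\in\mathcal K$.

\step{Stability.}
By Theorem~\ref{thm:gwp}, the set $\{\phi\in H^s:\|S(T)\phi\|_*>\nu\}$ is open. It contains the compact set $\{(f^1)^g:g\in\mathcal K\}$, and hence its $r$-neighborhood for some $r>0$. If $\|f-f^1\|_{H^s}^2\le r^2/(3\nu)$, then for every admissible family
\[
\mathbb P\bigl(\|f^g-(f^1)^g\|_{H^s}\ge r\bigr)\le\frac1{3\nu}.
\]
Thus $\|S(T)f^g\|_{H^s}>\nu$ with probability at least $1-1/\nu$. We conclude that $f^1\in\mathcal O_\nu$, and $\|f^1-f^0\|_{H^s}\le C_s\kappa$.
\end{proof}

\begin{remark}
The set $\mathcal G$ contains arbitrarily small functions. For independent complex Gaussian $g_k$, the law of $f^g$ is a centered Gaussian measure on $H^s$ that is invariant under translations of $\T^2$, and almost every orbit issued from it is unbounded. In contrast with \cite{HPTV}, we claim no weighted decay of $f$ in $z$ and no rate of growth.
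\end{remark}

\section{Conclusion}
We have shown that on rational tori a cascade from small data needs no coherence among the initial Fourier coefficients. On suitable frequency sets, random-phase and Gaussian data follow a deterministic shell model and send almost all of their kinetic energy to high frequencies. In the weakly nonlinear limit, this separates rational from irrational tori in an almost sure sense. On the waveguide with square cross-section, it yields almost surely unbounded solutions of the full equation.

Several questions are not answered here. Our frequency sets depend on the prescribed growth, and we have not estimated the transfer time. The proof does not apply when $K_0$ is a full box, where the rectangles are not arranged along a tree. For $\omega^2=\sqrt2$, the value used in \cite{OOY}, Theorem~\ref{thm:irrational} gives growth by any factor but does not provide data that are small in $H^s$. Finally, we do not know whether some stationary Gaussian field in $H^s(\T^2)$ has almost surely unbounded $H^s$ orbits under \eqref{eq:nls} at a fixed amplitude.

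\end{document}
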